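# The Cost of Lifted Benders Cuts in Linear Programs with Column-Dependent-Rows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter, Birbil and Bülbül (2018) solve linear programs with column-dependent-rows by generating columns in a Benders master problem. Every cut comes from an extreme point or ray of a partially known dual polyhedron and is lifted separately to each new column. We study how many columns this design forces after an optimal solution has been found.

Our two main results concern problems with one linking constraint per column and $m$ further constraints in the Benders subproblem. Even if the columns and the extreme cuts are chosen with full knowledge of the instance, the stopping test can require $T(m+1)$ additional columns, where $T(r)=r\lceil\log_2 r\rceil+r-2^{\lceil\log_2 r\rceil}$. This many always suffice. If the cuts come from optimal extreme points of the dual subproblem, as in the published algorithm, then no bound in terms of $m$ exists. For $m=3$ and every $L$, we give an instance with $O(\log L)$-bit coefficients on which the algorithm, started without columns, generates $L$ superfluous columns under every pricing rule. All of its cuts are facet-defining, yet direct column-and-row generation with basic dual solutions stops after one column.

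We also show that with two linking constraints per column, the published lifting rule can force the generation of every column, whichever extreme cuts and pricing rule are used.

**Keywords:** linear programming; column-dependent-rows; column-and-row generation; Benders decomposition; lifting; lower bounds; Carathéodory's theorem.

---

## 1. Introduction

In a linear program with column-dependent-rows (a CDR-problem), new columns bring structural linking constraints with them. Pricing a missing column therefore requires dual values for constraints that are also missing. Muter et al. (2013) supply these values in a column-and-row generation algorithm, which we call *CRG*.

Muter et al. (2018) move the linking constraints into a Benders (1962) subproblem. Their algorithm, *CRG-BDS*, prices a column by lifting each existing cut to it. The lifting keeps every cut extreme, and their proof of finite convergence rests on this property. *CRG-BDS* is the faster method on average in their experiments on time-constrained routing, and they expect it to lose to *CRG* only when the Benders cuts are inherently weak.

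We show that extreme cuts carry a cost of their own. The algorithm may hold an optimal solution, together with multipliers that prove its optimality, and still fail its stopping test. Our two main results concern *single-link* problems, in which each column has one linking constraint of its own. The lifting is then unique, so no poor choice of coefficients is involved. Let $m$ be the number of non-linking constraints in the subproblem, and define

$$T(1)=0,\qquad T(r)=r+\min_{\substack{r'+r''=r\\ r',r''\ge1}}\{T(r')+T(r'')\}. \tag{1}$$

This is the least external path length of a binary tree with $r$ leaves. It equals $r\lceil\log_2 r\rceil+r-2^{\lceil\log_2 r\rceil}$ (Knuth, 1998, Section 5.3.1).

Theorem 3.1 settles what the best possible choice of columns and extreme cuts can achieve. Once the restricted problem attains the optimal value, $T(m+1)$ further columns always suffice to pass the stopping test, and for every $m$ some instance needs that many. Carathéodory's theorem alone gives only the upper bound $m(m+1)$.

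Theorem 4.1 shows that the actual algorithm can be exponentially far from this bound, already for $m=3$. On our instance there is never more than one improving column or more than one optimal violated cut. Hence no pricing rule, choice of dual solution or tie-breaking rule helps.

Column-and-row generation has been developed in other forms by Frangioni and Gendron (2013) and Sadykov and Vanderbeck (2013). Kießling et al. (2019) lift dual solutions to missing rows in order to avoid unnecessary columns. Angulo and Dey (2026) prove exponential separations between families of rows that close a Lagrangian duality gap. Slow convergence of the cutting-plane method is classical: Nesterov (2004, Section 3.3.2) presents an example that takes exponentially many steps in the dimension. That example measures the work needed to approach the optimal value, whereas we count columns generated after the value has been attained. We know of no earlier bound on this quantity for lifted Benders cuts.

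## 2. Motivation

A single-link CDR-problem has the form

$$
\begin{array}{llll}
(\mathbf{MP}) & \text{minimize} & \sum_{k\in K}\Big(c_ky_k+\sum_{n\in N_k}d_nx_n\Big), &\\
(u) & \text{subject to} & \sum_{k\in K}A_ky_k\ge a, &\\
(v) & & \sum_{k\in K}\sum_{n\in N_k}B_nx_n\ge b, &\\
(w_k) & & y_k-\sum_{n\in N_k}x_n\ge 0, & k\in K,\\
& & y\ge0,\quad x\ge 0. &
\end{array}
$$

Here $B_n,b\in\mathbb R^m$, all index sets are finite, and the sets $N_k$ are disjoint. Generating *column* $k$ introduces $y_k$, its linking constraint and all variables $x_n$ with $n\in N_k$. These problems satisfy Assumptions A.1–A.3 of Muter et al. (2018).

Let $Z(\bar K)$ be the optimal value of the problem restricted to $\bar K\subseteq K$. We assume that $Z^*=Z(K)$ is finite. Put

$$g_k(v)=\max\Big\{0,\max_{n\in N_k}(B_n^\top v-d_n)\Big\},\qquad g_k^\infty(v)=\max\Big\{0,\max_{n\in N_k}B_n^\top v\Big\}.$$

We specify instances through the functions $g_k$, with one $x$-variable for each nonzero affine piece. After eliminating $w$, the dual of the restricted problem is

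$$\max\{a^\top u+b^\top v \mid A_k^\top u+g_k(v)\le c_k\ (k\in\bar K),\ u\ge0,\ v\ge0\}. \tag{2}$$

*CRG* solves (2) and adds a missing column whose constraint is violated. It stops when there is none.

*CRG-BDS* works with the dual polyhedron

$$\Phi(\bar K)=\{(v,w)\mid v\ge0,\ w_k\ge g_k(v)\ (k\in\bar K)\}.$$

An extreme point satisfies $w_k=g_k(v)$, and an extreme ray with $v\ne0$ satisfies $w_k=g_k^\infty(v)$. We identify both with their $v$-components. The remaining extreme rays only reproduce $y_k\ge0$ and are ignored. For selected extreme points $v^p$ and extreme rays $v^q$, the Benders master problem is

$$
\begin{array}{lll}
& \text{minimize} & \sum_{k\in\bar K}c_ky_k+z,\\
(u) & \text{subject to} & \sum_{k\in\bar K}A_ky_k\ge a,\\
(\gamma_p) & & z+\sum_{k\in\bar K}g_k(v^p)y_k\ge b^\top v^p,\\
(\mu_q) & & \sum_{k\in\bar K}g_k^\infty(v^q)y_k\ge b^\top v^q,\\
& & y\ge 0.
\end{array} \tag{3}
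$$

We call these optimality and feasibility cuts *extreme cuts*. Given a master solution $y$, the dual subproblem maximizes $b^\top v-\sum_k w_ky_k$ over $\Phi(\bar K)$.

To lift a cut to a new column, Muter et al. (2018, problem (21)) keep its dual values fixed and consider the polyhedron of feasible values for the new dual variables. They select an extreme point of this polyhedron that maximizes the coefficient of $y_k$. In a single-link problem the polyhedron is a half-line, so the coefficient is $g_k(v^p)$ or $g_k^\infty(v^q)$. The lifted point or ray is extreme in the enlarged dual polyhedron (their Lemma 3.6). The reduced cost of column $k$ is thus

$$\bar c_k=c_k-A_k^\top u-\sum_p\gamma_pg_k(v^p)-\sum_q\mu_qg_k^\infty(v^q). \tag{4}$$

The algorithm stops when the master solution violates no cut and $\bar c_k\ge0$ for all $k\in K$. Columns and cuts are never deleted.

To compare the two stopping tests, define the *aggregate* $\bar v$ and its reduced costs by

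$$\bar v=\sum_p\gamma_pv^p+\sum_q\mu_qv^q,\qquad \hat c_k=c_k-A_k^\top u-g_k(\bar v).$$

The next observation is the usual recovery of a solution in Dantzig–Wolfe (1960) decomposition, applied to the dual.

**Proposition 2.1** *Let $(u,\gamma,\mu)$ be an optimal dual solution of (3). Then $\hat c_k\ge\bar c_k$ for all $k\in K$. If an optimal master solution violates no cut, then $(u,\bar v)$ is optimal for (2). If in addition $\hat c_k\ge0$ for all $k\in K$, then $Z(\bar K)=Z^*$.*

*Proof.* Since $z$ is free, $\sum_p\gamma_p=1$. Bounding each affine piece of $g_k$ separately gives $g_k(\bar v)\le\sum_p\gamma_pg_k(v^p)+\sum_q\mu_qg_k^\infty(v^q)$. Hence $\hat c_k\ge\bar c_k$, and $(u,\bar v)$ is feasible for (2). Its objective value is the value of (3), which equals $Z(\bar K)$ when no cut is violated. The last claim follows from weak duality for the full problem. □

**Example 2.1** *Let $m=1$ and $b=-1$, with no constraints $Ay\ge a$. Let $\bar K=\{0\}$, $c_0=1$ and $g_0(v)=\max\{0,2-v\}$. The extreme points are $0$ and $2$. Each receives weight $1/2$, so $\bar v=1$. A missing column with $c_1=1/8$ and $g_1(v)=\max\{0,v-3/2\}$ has $\hat c_1=1/8$ but $\bar c_1=-1/8$. It is generated although it cannot improve the solution. Its useful effect is to create the new extreme point $3/2$.*

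Thus *CRG-BDS* may need columns merely to obtain better extreme points. We now determine how many.

## 3. Columns Needed for Termination

We first describe the column sets at which the algorithm can stop. We then prove two lemmas on cones and one on chains of sets, and combine them into an exact bound.

### 3.1 Notation and Previous Work

Call $\bar K$ *sufficient* if $Z(\bar K)=Z^*$. Call it *conclusive* if it is sufficient and there are extreme points $v^p$ and extreme rays $v^q$ of $\Phi(\bar K)$, with multipliers $u,\gamma,\mu\ge0$, such that

$$\sum_p\gamma_p=1,\qquad a^\top u+b^\top\bar v=Z^*,\qquad \bar c_k\ge0\quad(k\in K). \tag{5}$$

By Proposition 2.1, *CRG-BDS* can stop only at a conclusive set. Conversely, if $\bar K$ is conclusive, then the master problem with all extreme cuts passes the stopping test with the multipliers in (5). *CRG* can stop at any sufficient set, because an optimal dual solution of the full problem is then optimal for (2).

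A lower bound on conclusive sets therefore applies to every way of choosing columns and extreme cuts. It holds even if non-improving columns and non-violated cuts may be added.

For the upper bound, we write an optimal dual solution as a combination of extreme points and rays that share many defining constraints. Barba et al. (2014) and Dobbins (2015) express a point of a polytope as an average of points on low-dimensional faces. We borrow from this work the device of intersecting a polyhedron with a reflected copy of itself, and prove the conic statement that we need directly.

Let $\ell_i$, $i\in I$, be a finite family of linear functionals of rank $r$ on an $r$-dimensional space, and let $C=\{\xi\mid \ell_i(\xi)\ge0\ (i\in I)\}$. For $W\subseteq I$, write $\rho_W(\xi)$ for the rank of $\{\ell_i\mid i\in W,\ \ell_i(\xi)=0\}$.

### 3.2 Sharing Tight Constraints

**Lemma 3.1 (Splitting)** *Let $r=r'+r''$ with positive integers $r',r''$. Every $\xi\in C$ is a sum of two vectors $\xi',\xi''\in C$ with $\rho_I(\xi')\ge r''$ and $\rho_I(\xi'')\ge r'$.*

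*Proof.* If $\rho_I(\xi)\ge r''$, take $\xi'=\xi$ and $\xi''=0$. Otherwise consider

$$Q=\{\zeta\mid 0\le\ell_i(\zeta)\le\ell_i(\xi)\ (i\in I)\}.$$

Since the functionals have rank $r$, the set $Q$ is a polytope, and both $0$ and $\xi$ are vertices of it. As $\rho_I(0)=r$, an edge path from $0$ to $\xi$ contains an edge $[\zeta,\zeta^+]$ with $\rho_I(\zeta)\ge r''>\rho_I(\zeta^+)$.

The inequalities of $Q$ that are tight on this whole edge have rank $r-1$. The lower bounds among them are tight at $\zeta^+$, so they have rank at most $r''-1$. The upper bounds among them therefore have rank at least $r'$, and their functionals vanish at $\xi-\zeta$. Take $\xi'=\zeta$ and $\xi''=\xi-\zeta$. □

**Lemma 3.2 (Decomposition with Few Constraints)** *For every $\xi\in C$ there is a set $W\subseteq I$ with $|W|\le T(r)$ such that $\xi$ is a sum of nonzero vectors $\xi^j\in C$, each satisfying $\rho_W(\xi^j)=r-1$.*

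*Proof.* We use induction on $r$, regarding $0$ as the empty sum. For $r=1$, take $W=\emptyset$.

For $r\ge2$, choose $r',r''$ attaining the minimum in (1) and apply Lemma 3.1. Select $r''$ independent functionals that vanish at $\xi'$. Their common kernel $E'$ has dimension $r'$, and the restrictions of all the $\ell_i$ to $E'$ have rank $r'$. By induction, $\xi'$ decomposes within $C\cap E'$ using at most $T(r')$ further functionals. At each summand, the selected functionals that vanish have a line as their common kernel.

Treat $\xi''$ in the same way, and let $W$ collect all selected functionals. Then $|W|\le r''+T(r')+r'+T(r'')=T(r)$. Each summand has $\rho_W\ge r-1$, and equality holds because it is nonzero. □

The same recurrence governs the lower bound.

**Lemma 3.3 (Counting Chains)** *Let $r\ge2$, and let $\mathcal W$ be a family of nonempty proper subsets of $R=\{1,\dots,r\}$. Suppose that for every $i\in R$ it contains a chain $\{i\}=U_1\subset\dots\subset U_{r-1}$ with $|U_j|=j$. Then $|\mathcal W|\ge T(r)$.*

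*Proof.* Assign to each set on these chains one parent, namely its successor on one of the chains, or $R$ if its size is $r-1$. Following parents from the singletons gives a tree with root $R$. Its leaves are the singletons, and all its nodes other than $R$ belong to $\mathcal W$.

For a node $U$, let $\lambda(U)\le|U|$ be the number of leaves in its subtree, and let $e(U)$ be its number of proper descendants. We claim that

$$e(U)\ge T(\lambda(U))+|U|-\lambda(U).$$

This holds at the leaves. Suppose that $U$ has $h\ge1$ children with leaf counts $\lambda_1,\dots,\lambda_h$, summing to $\lambda$. Each child has size $|U|-1$, so induction gives

$$e(U)\ge\sum_{j=1}^h\big(T(\lambda_j)+|U|-\lambda_j\big)\ge\sum_{j=1}^hT(\lambda_j)+(h-1)\lambda+|U|-\lambda.$$

Applying $T(s+t)\le T(s)+T(t)+s+t$ a total of $h-1$ times yields $T(\lambda)\le\sum_jT(\lambda_j)+(h-1)\lambda$. This proves the claim, and the case $U=R$ proves the lemma. □

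### 3.3 The Exact Bound

**Theorem 3.1 (Exact Number of Additional Columns)** *Let $m\ge1$.*

*(i) In a single-link problem with finite optimal value, every sufficient set can be made conclusive by adding at most $T(m+1)$ columns.*

*(ii) There is a single-link problem with a set $K_0$ of $m$ columns at which (2) has a unique optimal solution and CRG stops, while every conclusive set contains $K_0$ and at least $T(m+1)$ other columns.*

*Proof of (i).* Let $K_0$ be sufficient, and let $(u^*,v^*)$ be optimal for the full dual. For each $k\in K$, let $\Lambda_k$ consist of the zero functional and the functionals $(v,\tau)\mapsto B_n^\top v-d_n\tau$ for $n\in N_k$. Choose $\lambda_k\in\Lambda_k$ with the largest value at $(v^*,1)$. Define $C\subseteq\mathbb R^{m+1}$ by

$$v\ge0,\qquad \tau\ge0,\qquad (\lambda_k-\lambda)(v,\tau)\ge0\quad(k\in K,\ \lambda\in\Lambda_k).$$

Apply Lemma 3.2 to $(v^*,1)\in C$. Each inequality indexed by $W$ is a sign constraint or belongs to one column. Let $\bar K$ consist of $K_0$ and these at most $T(m+1)$ columns. This set is sufficient.

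Take a summand $(v,\tau)$ and put $w_k=\lambda_k(v,\tau)$ for $k\in\bar K$. The vector $(v,\tau,w)$ lies in the pointed cone

$$\hat\Phi=\{(v,\tau,w)\mid v\ge0,\ \tau\ge0,\ w_k\ge\lambda(v,\tau)\ (k\in\bar K,\ \lambda\in\Lambda_k)\}.$$

Its tight constraints include $w_k=\lambda_k(v,\tau)$ for every $k\in\bar K$. They also imply every equation from $W$ that holds at $(v,\tau)$. Their solution space is therefore a line, and the vector spans an extreme ray of $\hat\Phi$.

The section $\tau=1$ of $\hat\Phi$ is $\Phi(\bar K)$, and the face $\tau=0$ is its recession cone. If $\tau>0$, then $v/\tau$ is an extreme point of $\Phi(\bar K)$, and we give it weight $\tau$. If $\tau=0$, then $v$ is an extreme ray, and we give it weight $1$. The weights of the points sum to one, and $\bar v=v^*$.

Since the summand lies in $C$, its weighted term in (4) equals $\lambda_k(v,\tau)$ for every $k\in K$, whether or not $k\in\bar K$. These terms sum to $\lambda_k(v^*,1)=g_k(v^*)$. With $u=u^*$ we obtain $\bar c_k=c_k-A_k^\top u^*-g_k(v^*)\ge0$, so (5) holds.

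*Proof of (ii).* Put $r=m+1$, $R=\{1,\dots,r\}$ and $f(s)=s(s+1)/2$. Define

$$\beta_i(v)=v_i\ \ (i\le m),\qquad \beta_r(v)=r^2-\sum_{i=1}^m v_i,\qquad \beta_S(v)=\sum_{i\in S}\beta_i(v).$$

There are no constraints $Ay\ge a$, and $b=(1,\dots,1)^\top$. The columns are

$$
\begin{array}{lll}
c_i=r, & g_i(v)=\max\{0,v_i\}, & i\in K_0=\{1,\dots,m\},\\
c_S=0, & g_S(v)=\max\{0,f(|S|)-\beta_S(v)\}, & \emptyset\ne S\subsetneq R.
\end{array}
$$

For $K_0$, the unique optimal solution of (2) is $v^*=(r,\dots,r)$. It satisfies $\beta_i(v^*)=r$ for all $i\in R$, so $\beta_S(v^*)>f(|S|)$ for every column $S$. Hence *CRG* stops and $Z^*=mr$. If some $i\in K_0$ is missing from $\bar K$, then $v_i^*$ can be increased slightly in (2). Thus every sufficient set contains $K_0$.

Now let $\bar K$ be conclusive, and discard the terms of weight zero in (5). Since $c_S=0$, every remaining point satisfies $g_S(v^p)=0$ and every remaining ray satisfies $g_S^\infty(v^q)=0$, for all $S$. As $g^\infty_{\{r\}}(v)=\sum_iv_i$ for $v\ge0$, no ray remains. The points lie in the permutohedron

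$$\Pi=\{v\mid\beta_S(v)\ge f(|S|)\ \text{for all }S\subseteq R\},$$

where the inequalities for $\emptyset$ and $R$ hold trivially. Moreover, $\bar c_i\ge0$ gives $\bar v_i\le r$, and $b^\top\bar v=mr$ then forces $\bar v=v^*$.

Fix $i\in R$. Since $\beta_i(\bar v)=r$, some point $v=v^p$ has $\beta_i(v)\ge r$. Call a column $S$ *tight* if $\beta_S(v)=f(|S|)$. All coordinates of $v$ are at least $1$. Near $v$, therefore, the sign constraints are slack, and every $g_k$ is affine except those of the tight columns.

Suppose that $\bar K$ contained fewer than $m$ tight columns. Their functions $\beta_S$ would be constant on some line through $v$. All $g_k$ with $k\in\bar K$ would then be affine on a short segment centered at $v$, so $v$ would not be extreme. Hence $\bar K$ contains at least $m$ tight columns.

Any two tight sets $S,S'$ are nested, because

$$
\begin{aligned}
f(|S|)+f(|S'|)&=\beta_{S\cap S'}(v)+\beta_{S\cup S'}(v)\ge f(|S\cap S'|)+f(|S\cup S'|)\\
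&=f(|S|)+f(|S'|)+|S\setminus S'|\,|S'\setminus S|.
\end{aligned}
$$

So $\bar K$ contains tight sets $S_1\subset\dots\subset S_m$ with $|S_j|=j$. The element that first appears in $S_j$ has $\beta$-value $f(j)-f(j-1)=j<r$. It follows that $S_m=R\setminus\{i\}$, and the complements of these sets form a chain starting at $\{i\}$.

This holds for every $i\in R$. Lemma 3.3, applied to the complements of the sets $S\in\bar K$, gives $|\bar K\setminus K_0|\ge T(r)$. □

The proof also yields a sharp result of Carathéodory type. For every point of an $m$-dimensional polytope, there is a list of at most $T(m+1)$ facet inequalities such that the point is a convex combination of vertices determined by inequalities on the list. The pair $(\Pi,v^*)$ shows that this number cannot be reduced for any $m$.

## 4. Columns Generated by the Algorithm

Theorem 3.1(i) allows free choice of columns and cuts. The algorithm itself adds only columns of negative reduced cost, and it takes its optimality cuts from optimal extreme points of the dual subproblem. We show that these two restrictions can force an exponentially long run. We then consider other cut selection rules.

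### 4.1 An Instance with Three Subproblem Rows

Fix an integer $L\ge1$ and put

$$\eta=\frac1{4L},\qquad \delta=\frac{\eta}{2L^2},\qquad \varepsilon=\frac1{10L}.$$

Let $m=3$, $b=(0,0,-1)^\top$ and $K=\{0,1,\dots,L\}\cup\{*\}$. The only constraint $Ay\ge a$ is $-\sum_{k\in K}y_k\ge-2$. For $k=1,\dots,L$, define

$$
\begin{aligned}
\varphi_k(v)&=\max\{k-v_1,\ k^2-v_2,\ \varepsilon(v_1+v_2-k-k^2)\},\\
\psi_k(v)&=2(k-1)v_1-v_2-(k-1)^2+v_3-1.
\end{aligned}
$$

The columns are

$$
\begin{array}{lll}
c_0=1, & g_0(v)=\max\{0,2-v_3\}, &\\
c_k=\eta, & g_k(v)=\max\{0,\delta\varphi_k(v),\psi_k(v)\}, & k=1,\dots,L,\\
c_*=3L^2, & g_*(v)=\max\{0,v_1+v_2\}. &
\end{array}
$$

Each column has at most four $x$-variables, and all coefficients have $O(\log L)$ bits. Since $b\le0$, no feasibility cut is ever violated.

The cuts will come from the points $o=(0,0,0)$ and $p_t=(t,t^2,2)$ for $t=0,\dots,L$. The piece $\psi_k$ makes column $k$ look attractive at $p_{k-1}$, and $\varphi_k$ then steers the subproblem to $p_k$. Column $*$ serves only to make the first two cuts facet-defining. Since $g_*\le2L^2$ on the convex hull of these points, both $\bar c_*$ and $\hat c_*$ stay positive, and we omit this column until the final proof.

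Note that $\varphi_k\ge0$, with equality exactly when $(v_1,v_2)=(k,k^2)$. At all the points above, $\varphi_k\le L^2$. Also $\psi_k(o)<0$ and $\psi_k(p_t)=1-(t-k+1)^2$. Hence, for $1\le k\le L$,

$$g_k(p_{k-1})=1,\qquad g_k(p)=\delta\varphi_k(p)\le\eta/2\quad\text{for all other }p\in\{o,p_0,\dots,p_L\}. \tag{6}$$

Define

$$F_y(v)=v_3+\sum_{k}y_k\big(g_k(v)-c_k\big).$$

The cut at $v$ reads $c^\top y+z\ge-F_y(v)$. The master problem thus maximizes the least value of $F_y$ over the current cut points, subject to $y\ge0$ and $\sum_ky_k\le2$. Denote this maximum by $\theta$. The subproblem minimizes $F_y$ over $v\ge0$, and the cut at $v$ is violated exactly when $F_y(v)<\theta$.

For $0\le t\le L$, let state $\mathcal A_t$ consist of the columns $0,\dots,t$ and the cuts $o,p_0,\dots,p_{t-1}$. State $\mathcal B_t$ has the cut $p_t$ in addition.

**Lemma 4.1 (The Next Cut Is Forced)** *In state $\mathcal A_t$, no missing column has negative reduced cost. For every optimal master solution $y$, the only optimal extreme point of the dual subproblem is $p_t$, and its cut is violated. If $t\ge1$, then $p_t$ is the unique minimizer of $F_y$ on $\mathbb R^3_+$.*

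*Proof.* For $k>t$, the cut $p_{k-1}$ is absent, so (6) gives $\bar c_k\ge\eta+u-\eta/2>0$.

If $t=0$, then $y_0=\theta=2$. The only extreme points of $\Phi(\{0\})$ are $o$ and $p_0$, and $F_y(p_0)=0<F_y(o)=2$.

Let $t\ge1$. Consider the feasible solution with $y_0=1+\frac1{4t}$ and $y_1=\dots=y_t=\frac1{2t}$. By (6), its value at each current cut point is at least $1+\frac1{4t}-\frac\eta2$. Hence $\theta\ge1+\eta/2$.

For any optimal $y$, (6) also gives

$$\theta\le F_y(o)\le y_0,\qquad \theta\le F_y(p_{t-1})\le2-y_0+y_t.$$

Therefore $y_0>1$ and $y_t\ge2\theta-2\ge\eta$. In addition, $Y:=\sum_{k=1}^{t-1}y_k<1$.

For $1\le k<t$, the third piece of $\varphi_k$ is the largest at $p_t$. Thus, for every $v$,

$$\varphi_k(v)-\varphi_k(p_t)\ge\varepsilon(v_1+v_2-t-t^2)\ge-2\varepsilon\varphi_t(v).$$

For $1\le k\le t$ we have $g_k\ge\delta\varphi_k$, with equality at $p_t$. Consequently,

$$F_y(v)-F_y(p_t)\ge\max\{v_3-2,\ (y_0-1)(2-v_3)\}+\delta\,(y_t-2\varepsilon Y)\,\varphi_t(v).$$

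Since $y_0>1$ and $y_t-2\varepsilon Y\ge\frac1{4L}-\frac1{5L}>0$, the right-hand side is positive unless $v=p_t$. The subproblem has an optimal extreme point, which must therefore be $p_t$. Finally, $F_y(p_t)\le2-y_0<1<\theta$. □

**Lemma 4.2 (The Next Column Is Forced)** *In state $\mathcal B_t$, the unique optimal master solution has $y_0=1$ and $y_k=0$ for $k\ge1$, and it violates no cut. Every optimal dual solution satisfies $\bar c_{t+1}\le-1/4$ if $t<L$, and $\bar c_k>0$ for $k>t+1$. It also satisfies $\hat c_k\ge0$ for all $k\in K$.*

*Proof.* By (6), every feasible $y$ satisfies

$$F_y(o)+F_y(p_t)\le2-\eta\sum_{k=1}^ty_k.$$

The stated solution has $F_y(v)=\max\{1,v_3-1\}\ge1$ for all $v$. Hence $\theta=1$, and this solution violates no cut. Any optimal solution has $y_k=0$ for $k\ge1$ and $\min\{y_0,2-y_0\}=1$, which proves uniqueness.

Complementary slackness gives $u=0$ and $\bar c_0=0$, so $\gamma_o=1/2$. For $1\le k\le t$, the inequality $\bar c_k\ge0$ and (6) imply $\gamma_{p_{k-1}}\le\eta$. Thus $\gamma_{p_t}\ge1/2-t\eta$. If $t<L$, then

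$$\bar c_{t+1}\le\eta-\gamma_{p_t}\le(t+1)\eta-\tfrac12\le-\tfrac14.$$

For $k>t+1$, (6) gives $\bar c_k\ge\eta/2$.

Finally, $\bar v_3=1$, so $\hat c_0=0$. The pair $(\bar v_1,\bar v_2)$ is a convex combination of points $(s,s^2)$. For $k\ge1$, the value $\psi_k(\bar v)$ is the same combination of the numbers $-(s-k+1)^2$, so it is nonpositive. Convexity gives $\delta\varphi_k(\bar v)\le\eta/2$. Hence $\hat c_k\ge\eta/2$. □

**Theorem 4.1 (Exponentially Many Superfluous Columns)** *Start CRG-BDS on the instance above with no columns and with the cut at $o$, the only extreme point of $\Phi(\emptyset)$. Suppose that it adds only columns of negative reduced cost and violated cuts from optimal extreme points of the dual subproblem.*

*(i) It generates the $L+1$ columns $0,\dots,L$, one at a time, and ends with $L+2$ cuts. This holds for every pricing rule, every choice of optimal primal and dual master solutions, and every order of the pricing and separation calls.*

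*(ii) Each of these cuts, lifted to all of $K$, defines a facet of the epigraph of the full subproblem value function on $y\ge0$.*

*(iii) CRG, started with no columns and using basic dual solutions, stops after generating column $0$.*

*Proof.* Initially $u=0$ and $\gamma_o=1$. Thus $\bar c_0=-1$, and all other reduced costs are positive. The only possible step leads to $\mathcal A_0$. Lemmas 4.1 and 4.2 then force the sequence $\mathcal A_0,\mathcal B_0,\mathcal A_1,\dots,\mathcal A_L,\mathcal B_L$, and the stopping test fails before $\mathcal B_L$. This proves (i).

Each cut point is the unique minimizer of $F_y$ for some $y\in\mathbb R^K_+$. For $p_1,\dots,p_L$, extend the solutions in Lemma 4.1 by zeros. For $o$, take $y_*=1/2$. For $p_0$, take $y_*=1/2$ and $y_0=3/2$. In both cases the other entries are zero.

The value function is the maximum of finitely many affine functions, one for each extreme point of $\Phi(K)$. A cut that is the unique maximizer at $y$ remains so on a neighborhood of $y$ in $\mathbb R^K_+$. It is therefore tight on a $|K|$-dimensional subset of the epigraph, which proves (ii).

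For (iii), the first basic dual solution is zero, and only column $0$ prices out. The next one has $u=0$ and $v=(0,0,1)$. This is the aggregate in state $\mathcal B_0$, so *CRG* stops by Lemma 4.2. □

The instance is specified by the binary expansion of $L$, and the run is exponential in the length of this description. The generated columns have reduced cost at most $-1/4$, so a small pricing tolerance does not shorten the run. Neither does a choice among optimal extreme points, as in the rule of Magnanti and Wong (1981).

### 4.2 Other Cut Selection Rules

Theorem 4.1 does not cover rules that may select a violated cut which is not optimal for the standard subproblem, such as those of Conforti and Wolsey (2019) and Hosseini and Turner (2021). The next two results hold for arbitrary extreme cuts, even if all of them are included. In both, as in the general algorithm of Muter et al. (2018), lifted pricing is performed only when the master solution violates no cut.

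The first shows that changing the cut rule alone cannot give a bound in terms of $m$.

**Proposition 4.1** *For every $L\ge1$, there is a single-link problem with $m=1$, columns $0,\dots,L$ and $O(L)$-bit coefficients on which CRG stops at $\{0\}$. Started from $\{0\}$ and adding one column of minimum reduced cost at a time, CRG-BDS cannot stop before generating all columns, whichever extreme cuts it uses.*

The second shows that Theorem 3.1(i) fails outside the single-link class. Here the cause is the rule of lifting by the extreme point with the largest coefficient.

**Proposition 4.2** *For every $L\ge1$, there is a CDR-problem with $m=1$, columns $0,\dots,L$, coefficients independent of $L$ and at most two linking constraints per column, on which CRG stops at $\{0\}$. Started from $\{0\}$ with the lifting rule of Muter et al. (2018), CRG-BDS cannot stop before generating all columns, whichever extreme cuts and pricing rule it uses.*

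*Proofs.* See Appendix A. □

## 5. Conclusions

For single-link CDR-problems, certifying optimality with separately lifted extreme cuts costs exactly $T(m+1)=(m+1)\log_2(m+1)+O(m)$ additional columns in the worst case, under the best possible choices. With the standard subproblem, the cost can be exponential for $m=3$ under every pricing rule. Facet-defining cuts therefore do not guarantee that *CRG-BDS* is competitive with *CRG*.

The analysis also indicates a remedy. In a single-link problem, one can price with the aggregate $\bar v$ whenever no cut is violated. By Proposition 2.1, each such call is a pricing call of *CRG* for an optimal dual solution of the restricted problem. The master can still consist of extreme cuts. With this change, the run in Section 4.1 ends in state $\mathcal B_0$, after one column.

Our instances are constructed for the worst case, and we prove no lower bound for time-constrained routing. One question remains open for single-link problems. Can the pricing rule and the choice among violated extreme cuts be designed jointly so that the original stopping test is passed after polynomially many additional columns?

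## Appendix A

Both instances have $b=-1$ and the single constraint $-\sum_ky_k\ge-2$ on the $y$-variables.

*Proof of Proposition 4.1.* Put $H=L+2$. Let $c_0=H-1$ and $g_0(v)=\max\{0,H-v\}$. For $1\le k\le L$, let $c_k=0$ and $g_k(v)=3^{-k}\max\{0,v-(H-k)\}$.

Column $0$ imposes $u+v\ge1$ in (2), whose objective is $-2u-v$. Also $g_k(1)=0$ for $k\ge1$. Thus $(u,v)=(0,1)$ is the unique optimum whenever $0\in\bar K$, and *CRG* stops at $\{0\}$.

Suppose that pricing is called with $\bar K=\{0,\dots,t\}$ and $t<L$. Proposition 2.1 gives $u=0$ and $\bar v=1$. Feasibility cuts are slack because $b<0$, so $\mu=0$. The extreme points are $0$ and $H-t,\dots,H$. If $t\ge1$, then $\bar c_t\ge0$ excludes positive weight above $H-t$. In every case, $\gamma$ places weight $1/(H-t)$ on $H-t$ and the rest on $0$. Hence

$$\bar c_k=-\frac{3^{-k}(k-t)}{H-t},\qquad k>t.$$

This is negative and is uniquely minimized at $k=t+1$. The claim follows by induction. □

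*Proof of Proposition 4.2.* Column $0$ has $c_0=1$ and $g_0(v)=\max\{0,2-v\}$. Each column $k\ge1$ has $c_k=9/2$ and two variables $x_{k1},x_{k2}$, with $(B,d)=(1,-3)$ and $(-1,-5)$, respectively. Its linking constraints are

$$y_k-2x_{k1}-x_{k2}\ge0,\qquad y_k-x_{k1}-2x_{k2}\ge0.$$

Their dual variables satisfy

$$2w_{k1}+w_{k2}\ge3+v,\qquad w_{k1}+2w_{k2}\ge5-v,\qquad w_{k1},w_{k2}\ge0, \tag{7}$$

and the coefficient of $y_k$ in a cut is $w_{k1}+w_{k2}$. For $0\le v\le2$, the extreme points of (7) are $(0,3+v)$, $(5-v,0)$ and $(\frac13+v,\frac73-v)$. Each lies on exactly two constraints. The lifted coefficient is therefore $\max\{3+v,5-v\}$.

At $v=1$, every extreme point of (7) has coefficient at most $4<c_k$. As column $0$ imposes $u+v\ge1$, every restricted problem containing it has value $-1$, with $(u,v)=(0,1)$ in every optimal dual solution. Thus *CRG* stops at $\{0\}$.

Now let $\bar K$ contain column $0$ and $s$ other columns. Its dual polyhedron lies in $\mathbb R^{2+2s}$. When $0<v<2$, at most one constraint on $w_0$ and at most two in each block (7) are tight. So no extreme point has $0<v<2$.

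When pricing is called, the master value is $-1$. Hence $y_0=1$ and $z=-2$, with all other variables zero, is an optimal master solution. Complementary slackness gives $u=0$. It also gives $w_0+v=2$ for every optimality cut of positive weight. Such a cut has $v\le2$, hence $v\in\{0,2\}$, and its lifted coefficient is $5$.

Feasibility cuts have nonnegative lifted coefficients and can only lower reduced costs. Every missing column therefore has reduced cost at most $9/2-5<0$. □
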